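\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fd}{f^\dagger}
\newcommand{\fa}{f^\delta_{\alpha,N}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\la}{\lessapprox}

\title[Exact error exponents for $\ell^p$ regularization]{Exact error exponents for shearlet and wavelet $\ell^p$ regularization in noise-limited X-ray tomography with random angles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In tomography with random angles, shearlet penalties with small $p$ are observed to give the best reconstructions. The Bregman rates of statistical inverse learning, however, depend neither on $p$ nor on the frame.

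We determine the exponent of the squared $L^2$ error for every $p\in[1,2]$. The image is fixed, piecewise $C^\infty$, and jumps across a smooth interface. It is seen in $N$ random projections with Gaussian white noise of level $\delta\le1$. The penalty is the $\ell^p$ penalty of an undecimated band-limited frame, and the minimization is unconstrained, over trigonometric polynomials. In the plane, the optimally tuned error is $(\delta^2/N)^{2/(3p+2)}$ for shearlets and $(\delta^2/N)^{1/(p+2)}$ for wavelets, up to factors $N^{o(1)}$, whenever these quantities are at least $1/N$. This condition always holds for fixed noise and large $N$. Shearlets are then strictly faster than wavelets for every $p<2$. We prove the corresponding result in every dimension $d\ge2$.

For $1<p<2$ these rates cannot be reached through the Bregman distance, which we show to be polynomially larger. They follow instead from a variance inequality for redundant frames.
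\end{abstract}

\maketitle

\section{Introduction}

A statistical inverse learning problem asks for an unknown $\fd$, given indirect and noisy measurements at randomly drawn design points. Its model example is X-ray tomography, where a design point is a viewing direction:
\[
\textbf{(random-angle tomography)}\quad\textit{given}\quad g_n=A_{\theta_n}\fd+\delta W_n,\ \ n\le N,\quad\textit{recover}\quad \fd .
\]
A standard reconstruction minimizes a least-squares term plus $\alpha$ times an $\ell^p$ penalty on the coefficients of $f$ in a frame. The user has to choose the frame and the exponent $p$, and theory ought to say what these choices are worth.

Bubba and Ratti \cite{BR}, building on \cite{BBHR}, studied this method for wavelets and shearlets. Under a source condition they bounded the expected Bregman distance by $N^{-1/3}$ for fixed noise, and by $N^{-1}$ for $\delta\simeq N^{-1}$. These rates are the same for both frames and for all $p\in(1,2)$. Their final experiment \cite[figure 6]{BR} measures the squared $L^2$ error instead, and there the methods separate. Tikhonov regularization is essentially the worst, shearlets with $p=1$ are the best, and the other methods lie in between. This suggests a second problem:
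\[
\textbf{(rate problem)}\quad\textit{given an image with edges, a frame and $p$, find the decay of }\E\norm{\fa-\fd}_{L^2}^2 .
\]

We solve it, at the level of exponents, when the noise rather than the number of angles limits the resolution. Let the frame have about $\ell^b$ directions at frequency $\ell$. In dimension $d$ this means $b=0$ for wavelets and $b=(d-1)/2$ for shearlets. Under the assumptions of section~\ref{sec:setting}, the best achievable error is
\begin{equation}\label{eq:law}
\Big(\frac{\delta^2}{N}\Big)^{\gamma}N^{o(1)},\qquad \gamma=\frac1{d+p-b(2-p)},
\end{equation}
provided that $(\delta^2/N)^\gamma\ge1/N$. Table~\ref{tab} lists the planar values for the exponents $p$ compared in \cite[figure 6]{BR}.

\begin{table}[h]
\caption{The exponent $\gamma$ for $d=2$. For fixed noise the error is $N^{-\gamma+o(1)}$.}\label{tab}
\begin{tabular}{c|c|cccc}
 & general $p$ & $p=2$ & $p=3/2$ & $p=4/3$ & $p=1$\\ \hline
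wavelets & $1/(p+2)$ & $1/4$ & $2/7$ & $3/10$ & $1/3$\\
shearlets & $2/(3p+2)$ & $1/4$ & $4/13$ & $1/3$ & $2/5$
\end{tabular}
\end{table}

A heuristic explains the formula. Resolving an edge up to frequency $K$ leaves an error $1/K$ and requires $\alpha\lesssim1/K$. At that frequency the back-projected noise has coefficients of size $z\simeq\delta N^{-1/2}K^{(d-1-b)/2}$. A scalar $\ell^p$ penalty answers a small input $z$ with the output $(z/\alpha)^{1/(p-1)}$. Balancing $K^b(z/\alpha)^{2/(p-1)}$ against $1/K$ gives \eqref{eq:law}.

This computation treats the coefficients one at a time, although the frame and the operator couple them. Energy estimates handle the coupling, but they see the transmitted noise only through its $\ell^p$ norm, which is too large. The main task is to bound its $\ell^2$ norm.

\subsection{Related research in the literature}
Bregman rates for convex penalties are obtained in \cite{BHK} for large noise and in \cite{BBHR,BR} for random design. Optimal rates for wavelet Besov penalties, on smoothness classes and through variational source conditions, are proved in \cite{HM,WSH}. The recent paper \cite{RBHR} treats $\ell^1$ penalties on synthesis coefficients under random design. It gives rates in the $\ell^1$ norm with matching minimax lower bounds, for a noise model that excludes white noise. Our loss is the $L^2$ error for all $p$, and our lower bounds concern one fixed image.

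The closest results on the exponents themselves concern complete data and explicit thresholding \cite{Do,CD,CEGL}. For planar images with $C^2$ edges, Cand\`es and Donoho \cite{CD} found the worst-case exponents $1/4$ for linear methods, $1/3$ for wavelets and $2/5$ for curvelets. These are the values in table~\ref{tab} at $p=2$ and $p=1$. The risk of $\ell^p$ estimators has also been computed for separable penalties and Gaussian designs, by reduction to scalar shrinkage \cite{WWM}. We know of no earlier sharp $L^2$ rate for a redundant frame with $1<p<2$.

In compressed sensing, \cite{AFST} proves recovery from random angles with orthonormal wavelets and bounded noise, and lists both shearlets and statistical noise as open directions. For Fourier sampling, \cite{AFG} finds that the standard theory does not turn the better sparsity of shearlets into fewer measurements. Our gain has a different source, namely the suppression of noise.

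Several ingredients below are classical. Lemma~\ref{lem:sampling} is the matrix concentration argument of \cite{CDL}, and lemma~\ref{lem:sparse} is the usual localization of directional coefficients near an edge, as in \cite{CD,GKKS}. Variance bounds obtained by differentiating a penalized estimator with respect to the noise appear in \cite{BZ}. The operator inequality \eqref{eq:choi} is a form of Choi's inequality \cite{Ch}.

\subsection{Our contribution}
All statements refer to the piecewise smooth images and the undecimated band-limited frames of section~\ref{sec:setting}, and to $\delta\le1$.
\begin{itemize}
\item Theorem~\ref{thm:variance} bounds the response of an $\ell^p$-regularized estimator, $1<p\le2$, to pure Gaussian noise. It holds for any frame and any linear operator in finite dimension.
\item Theorem~\ref{thm:upper} proves the bound $N^{o(1)}\big((\delta^2/N)^\gamma+1/N\big)$ for all $p\in[1,2]$, with explicit parameters and no source condition. For $p=1$ the non-negativity constraint may be included.
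\item Theorem~\ref{thm:lower} proves the matching lower bound for the unconstrained estimator and every image with an edge, when $(\delta^2/N)^\gamma\ge1/N$. It holds simultaneously for all $\alpha$ and all polynomially large discretizations, so it covers oracle tuning. It also allows a range of power weights.
\item Theorem~\ref{thm:bregman} shows, in the same regime and for $1<p<2$, that a nearly optimal reconstruction has a polynomially larger Bregman distance.
\end{itemize}
We make no minimax claim. The lower bounds are about these estimators.

\subsection{Organization of the paper}
Section~\ref{sec:setting} fixes the model and the properties of the X-ray transform. Section~\ref{sec:noise} treats pure noise, and section~\ref{sec:upper} adds the image and proves the upper bound. The lower bounds are in section~\ref{sec:lower}. Section~\ref{sec:end} discusses what remains open.

\section{Preparing the ground}\label{sec:setting}

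\subsection{Notations and assumptions}
Let $d\ge2$, $\Omega=[0,1]^d$, $1\le p\le2$ and $0\le\delta\le1$. A function on $\Omega$ is extended periodically when it is filtered, and by zero when it is projected. We write $\norm{\cdot}$ for the $L^2$ norm and $H^t$ for the periodic Sobolev spaces. For $K\ge1$, $X_K$ is the space of real trigonometric polynomials with frequencies $|\xi|\le K$, and $P_K$ is the orthogonal projection onto it. For $p>1$, the signed power $x^{[p-1]}=\operatorname{sign}(x)|x|^{p-1}$ is increasing and satisfies
\begin{equation}\label{eq:holder}
|x^{[p-1]}-y^{[p-1]}|\le2|x-y|^{p-1}.
\end{equation}

\subsubsection*{Images}
The ground truth is a fixed finite sum $\fd=\sum_ia_i\mathbf 1_{U_i}$. Here $a_i\in C_c^\infty((0,1)^d)$, and the $U_i$ are open sets with $C^\infty$ boundary and closure in $(0,1)^d$. The sets may overlap, as in the Shepp--Logan phantom. We say that $\fd$ \emph{has an edge} if, near some point of a smooth hypersurface, it is continuous up to the hypersurface from either side and its two limits at that point differ.

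\subsubsection*{Frames}
Fix $\beta\in[1/2,1]$ and put $b=(d-1)(1-\beta)$. We consider filters $\psi_\nu$, each with a scale $\ell_\nu\in\{1,2,4,\dots\}$ and a unit direction $e_\nu$. Their Fourier transforms are real, even and smooth, and satisfy the following conditions uniformly in $\nu$.
\begin{itemize}
\item[(F1)] $c\le\sum_\nu\hat\psi_\nu^2\le C$ on $\R^d$, with $c>0$.
\item[(F2)] There is one filter of scale $1$, supported in $|\xi|\le2$. For $\ell=\ell_\nu>1$, the support of $\hat\psi_\nu$ lies in $\{\ell/2\le|\xi|\le2\ell,\ \angle(\xi,\pm e_\nu)\le C\ell^{\beta-1}\}$.
\item[(F3)] A derivative of $\hat\psi_\nu$ of order $m$ along $e_\nu$ and of order $m'$ orthogonal to $e_\nu$ is bounded by $C_{m,m'}\ell_\nu^{-m-\beta m'}$.
\item[(F4)] A spherical cap of radius $\ell^{\beta-1}$ contains $e_\nu$ for at most $C$ indices $\nu$ of scale $\ell$.
\end{itemize}
The case $\beta=1$ contains the band-limited \emph{wavelets} $\hat\psi(\xi)=w(|\xi|/\ell)$. The case $\beta=1/2$ contains the cone-adapted \emph{shearlets}
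\[
\hat\psi(\xi)=w(|\xi|/\ell)\,\chi_i(\xi/|\xi|)\prod_{j\ne i}w_0\big(\sqrt\ell\,\xi_j/\xi_i-m_j\big),\qquad m\in\mathbb Z^{d-1},
\]
where $w,w_0$ are Meyer windows and $\chi_i$ is a smooth cutoff to the $i$-th cone.

The coefficients of $f$ are the functions $f_\nu=\psi_\nu*f$. Thus the transform is undecimated, like the digital shearlet transform \cite{KLR} used in \cite{BR}. The frame need not be tight. With the dual filters $\widehat{\tilde\psi}_\nu=\hat\psi_\nu/\sum_{\nu'}\hat\psi_{\nu'}^2$ we have
\begin{equation}\label{eq:frame}
\ip fg=\sum_\nu\ip{f_\nu}{\tilde\psi_\nu*g},\qquad \sum_\nu\ell_\nu^{2t}\norm{f_\nu}^2\simeq\norm f_{H^t}^2 .
\end{equation}
There are at most $C\ell^b$ filters of scale $\ell$. Each of their supports contains at most $C\ell^{d-b}$ lattice points, and the supports have bounded overlap.

\subsubsection*{Data and estimator}
For $\theta\in S^{d-1}$ let $A_\theta f(y)=\int_\R f(y+t\theta)\,dt$, $y\in\theta^\perp$. The directions $\theta_1,\dots,\theta_N$ are independent and uniform. Given the directions, the $W_n$ are independent standard Gaussian white noises on $\theta_n^\perp$, and $g_n=A_{\theta_n}\fd+\delta W_n$. Put $A_Nf=(A_{\theta_n}f)_{n\le N}$ and $\ip uv_N=\frac1N\sum_n\ip{u_n}{v_n}$. We study
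\begin{equation}\label{eq:est}
\fa\in\operatorname*{argmin}_{f\in X_K}\Big\{\tfrac12\norm{A_Nf}_N^2-\ip g{A_Nf}_N+\alpha R(f)\Big\},\qquad R(f)=\frac1p\sum_\nu\ell_\nu^{\varrho}\int_\Omega|f_\nu|^p .
\end{equation}
Up to a constant, this is least squares with $g$ replaced by its projection onto $A_NX_K$. Minimizers therefore exist, and they are unique if $p>1$. For $p=1$ our bounds hold for every minimizer. The tuning parameters are $\alpha>0$ and $K$. The weight exponent $\varrho\in(-1,1)$ is fixed, and the upper bound uses $\varrho=0$.

Write $h=\fa-\fd$, $\eps=\delta/\sqrt N$ and $Z(v)=\delta\ip W{A_Nv}_N$. Given the directions, $Z(v)$ is centered Gaussian with variance $\eps^2\norm{A_Nv}_N^2$. The optimality condition is
\begin{equation}\label{eq:opt}
\ip{A_Nh}{A_Nv}_N+\alpha\sum_\nu\ell_\nu^\varrho\ip{\zeta_\nu}{v_\nu}=Z(v)\qquad\text{for all }v\in X_K .
\end{equation}
Here $\zeta_\nu(x)$ is a subgradient of $|\cdot|^p/p$ at $(\fa)_\nu(x)$. It equals $(\fa)_\nu^{[p-1]}$ if $p>1$, and $|\zeta_\nu|\le1$ if $p=1$. Finally, set
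\begin{equation}\label{eq:exp}
s=p-b(2-p),\qquad\gamma=\frac1{d+s},\qquad k_*=\eps^{-2\gamma}=(N/\delta^2)^\gamma .
\end{equation}
Then $2-s=(1+b)(2-p)\ge0$, $d+s\ge5/2$ and $k_*\ge N^\gamma$.

\subsubsection*{Conventions}
Throughout, $\eta>0$ is small, $\Lambda=N^\eta$, and $N$ is large. We write $x\la y$ if $x\le C\Lambda^{C'}y$, where $C'$ depends only on $d,p,\beta,\varrho$. The constants $c,C$ may depend on all fixed quantities, including $\eta$, but not on $N,\delta,K,\alpha$. When a statement involves a margin $N^\sigma$, we take $\eta$ small in terms of $\sigma$, so that this margin dominates the powers of $\Lambda$. We fix an even Schwartz probability density $\phi$ with $\hat\phi$ supported in the unit ball, and put $\phi_k(x)=k^d\phi(kx)$.

\subsection{Compendium of classical tools}
We use three results from the literature.
\begin{itemize}
\item[(T1)] \cite[theorem 3.20]{BLM} If $z$ is a standard Gaussian vector and $F$ is $C^1$, then $\operatorname{Var}F(z)\le\E|\nabla F(z)|^2$.
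\item[(T2)] \cite[theorem 1.1]{Tr} If $Y_1,\dots,Y_N$ are independent $m\times m$ matrices with $0\preceq Y_n\preceq rI$ and $\E Y_n=I$, then $\norm{\frac1N\sum_nY_n-I}\le\frac12$ with probability at least $1-2me^{-cN/r}$.
\item[(T3)] \cite{St} Multiplication by the indicator of a half-space, and hence of a cube, is bounded on $H^t(\R^d)$ for $|t|<1/2$.
\end{itemize}

\subsection{The X-ray transform and its random sampling}
Let $A_\mu f=(A_\theta f)_\theta$, with $\norm{A_\mu f}^2=\E\norm{A_\theta f}^2$ for uniform $\theta$. The next lemma contains everything we need to know about the operator.

\begin{lemma}\label{lem:xray}
For $f\in L^2(\Omega)$ and $\chi\in C_c^\infty((0,1)^d)$,
\begin{itemize}
\item[(A1)] $\norm{A_\theta f}\le C\norm f$ for all $\theta$;
\item[(A2)] $c\norm f_{H^{-1/2}}\le\norm{A_\mu f}\le C\norm f_{H^{\eta-1/2}}$;
\item[(A3)] $\norm{A_\mu^*A_\mu(\chi f)}\le C_\chi\norm f_{H^{-1}}$.
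\end{itemize}
\end{lemma}

\begin{proof}
(A1) is the Cauchy--Schwarz inequality. Let $u=\mathbf 1_\Omega f$. By the Fourier slice theorem \cite{Na}, $A_\mu^*A_\mu f$ is the restriction to $\Omega$ of the function with Fourier transform $c_d|\xi|^{-1}\hat u(\xi)$. The support of $u$ gives $\sup_{|\xi|\le1}|\hat u|\le C\norm u_{H^{-1}(\R^d)}$, and $|\xi|^{-1}$ is locally integrable. Hence
\[
\norm{A_\mu f}\simeq\norm u_{H^{-1/2}(\R^d)},\qquad\norm{A_\mu^*A_\mu f}\le C\norm u_{H^{-1}(\R^d)} .
\]
Multiplication by a $C_c^\infty$ function maps the periodic space $H^t$ boundedly into $H^t(\R^d)$, which proves (A3). Now take $\chi_0\in C_c^\infty(\R^d)$ equal to $1$ on $\Omega$. For periodic $v$,
\[
\ip fv=\int_{\R^d}u\,\chi_0v\le C\norm u_{H^{-1/2}(\R^d)}\norm v_{H^{1/2}},
\]
and the lower bound in (A2) follows. The upper bound follows from $u=\mathbf 1_\Omega\cdot\chi_0f$ and (T3).
\end{proof}

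\begin{lemma}\label{lem:sampling}
Fix $\kappa\ge1$ and let $F=X_{N^\kappa}+\R\fd$. There is an event $\G$, depending only on the directions, with $\mathbb P(\G^c)\le CN^{d\kappa}e^{-c\Lambda}$, on which
\begin{align}
\norm{A_Nf}_N^2&\la\norm f_{H^{\eta-1/2}}^2+\norm f^2/N&&\text{for }f\in F,\label{eq:up}\\
c\norm f_{H^{-1/2}}^2\le\norm{A_Nf}_N^2&\la\norm f_{H^{-1/2}}^2&&\text{for }f\in X_{N/\Lambda^2}.\label{eq:two}
\end{align}
\end{lemma}

\begin{proof}
Compress all operators to $F$, and let $\lambda=\Lambda/N$ and $S=A_\mu^*A_\mu+\lambda$. By (A1), the matrices $Y_n=S^{-1/2}(A_{\theta_n}^*A_{\theta_n}+\lambda)S^{-1/2}$ satisfy (T2) with $r=C/\lambda$. With the stated probability, therefore,
\[
\big|\norm{A_Nf}_N^2-\norm{A_\mu f}^2\big|\le\tfrac12\big(\norm{A_\mu f}^2+\lambda\norm f^2\big)\qquad\text{for all }f\in F.
\]
Now use (A2), and note that $\lambda\norm f^2\le C\Lambda^{-1}\norm f^2_{H^{-1/2}}$ on $X_{N/\Lambda^2}$.
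\end{proof}

\section{Warm-up: regularizing pure noise}\label{sec:noise}

We first ask how much noise the estimator transmits when there is no image. The answer rests on an inequality that has nothing to do with tomography.

Let $E$ be a finite-dimensional real Hilbert space and $(\mathcal M,m)$ a finite measure space. Let $\Phi,\tilde\Phi\colon E\to L^\infty(m)$ be dual frames, that is, linear maps with $\int\Phi f\,\tilde\Phi g\,dm=\ip fg$.

\begin{theorem}\label{thm:variance}
Let $1<p\le2$, let $B\succeq0$ be an operator on $E$, and let $z$ be a standard Gaussian vector in $E$. Let $h^0$ minimize
\[
\tfrac12\ip{Bf}f-\eps\ip{B^{1/2}z}f+\frac\alpha p\int|\Phi f|^p\,dm ,
\]
and define the random operator $M$ by $\ip{Mf}g=\int|\Phi h^0|^{2-p}\,\tilde\Phi f\,\tilde\Phi g\,dm$. Then, for every linear operator $T$ on $E$,
\[
\E\norm{Th^0}^2\le\frac{\eps^2}{(p-1)^2\alpha^2}\,\E\Big[\norm{TMT^*}_{\HS}\,\norm{B^{1/2}MB^{1/2}}_{\HS}\Big].
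\]
\end{theorem}

\begin{proof}
For $0<t\le1$, replace $|x|^p$ by $(x^2+t^2)^{p/2}$ and call the minimizer $h^t(z)$. The Hessian of the smoothed functional at $h^t$ is $B+H$, where
\[
\ip{Hf}f\ge\alpha(p-1)\int w^{-1}|\Phi f|^2\,dm,\qquad w=(|\Phi h^t|^2+t^2)^{1-p/2}.
\]
Since $\Phi$ is injective, $G=(B+H)^{-1}$ exists. By the implicit function theorem, $h^t$ is smooth in $z$ with derivative $\eps GB^{1/2}$. Comparison with $f=0$ gives $\norm{h^t}^p\le C(1+\norm z^2)$, uniformly in $t$. Moreover $h^t$ is odd in $z$, so it has mean zero. Applying (T1) to each component of $Th^t$ gives
\begin{equation}\label{eq:poin}
\E\norm{Th^t}^2\le\eps^2\,\E\operatorname{tr}(TGBGT^*).
\end{equation}

Define $M_t$ like $M$, with $w$ in place of $|\Phi h^0|^{2-p}$. For $g\in E$ and $f=Gg$,
\[
\ip fg^2\le\int w^{-1}|\Phi f|^2dm\int w|\tilde\Phi g|^2dm\le\frac{\ip{(B+H)f}f}{\alpha(p-1)}\ip{M_tg}g=\frac{\ip fg\ip{M_tg}g}{\alpha(p-1)} .
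\]
Thus
\begin{equation}\label{eq:choi}
G\preceq\frac{M_t}{\alpha(p-1)} .
\end{equation}
The trace in \eqref{eq:poin} need not be monotone in $G$, so we first symmetrize it:
\[
\operatorname{tr}(TGBGT^*)=\operatorname{tr}\big(G^{1/2}T^*TG^{1/2}\cdot G^{1/2}BG^{1/2}\big)\le\norm{TGT^*}_{\HS}\norm{B^{1/2}GB^{1/2}}_{\HS}.
\]
The Hilbert--Schmidt norm is monotone on positive semidefinite operators, so \eqref{eq:choi} can be inserted in both factors. As $t\to0$ we have $h^t\to h^0$ for every $z$, by strict convexity. Dominated convergence concludes the proof.
\end{proof}

The right-hand side contains $h^0$ only to the power $2(2-p)<2$. This allows the estimate to be closed.

\begin{proposition}\label{prop:noise}
Let $1<p\le2$, $\varrho=0$ and $K\le N/\Lambda^2$. Let $h^0$ minimize $\frac12\norm{A_Nf}_N^2-Z(f)+\alpha R(f)$ over $X_K$. On $\G$, the expectation over the noise satisfies
\[
\E_W\norm{h^0}^2\la K^b\Big(\frac{\eps^2K^{d-1-b}}{\alpha^2}\Big)^{1/(p-1)} .
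\]
\end{proposition}

\begin{proof}
We apply theorem~\ref{thm:variance} with $E=X_K$, with $B$ the compression of $A_N^*A_N$, and with the filters of scale at most $2K$. Put $w_\nu=|h^0_\nu|^{2-p}$ and
\[
V=\max_{\ell\le2K}\ \ell^{-b}\sum_{\ell_\nu=\ell}\E_W\norm{h^0_\nu}^2<\infty .
\]
H\"older's inequality gives $\sum_{\ell_\nu=\ell}\E_W\norm{w_\nu}^2\le C\ell^bV^{2-p}$.

Let $T$ be a real even Fourier multiplier with symbol $\omega$, and let $\omega_\ell$ bound $|\omega|$ on the supports of scale $\ell$. In the exponential basis, $TMT$ has the entries
\[
\omega(\xi)\omega(\xi')\sum_\nu\widehat{\tilde\psi}_\nu(\xi)\widehat{\tilde\psi}_\nu(\xi')\,\hat w_\nu(\xi-\xi').
\]
The sum has boundedly many nonzero terms. Square it, sum over $\xi'$ by Parseval's identity, and sum over the at most $C\ell_\nu^{d-b}$ relevant values of $\xi$. This gives
\begin{equation}\label{eq:hs}
\E_W\norm{TMT}_{\HS}^2\le C\sum_\nu\omega_{\ell_\nu}^4\ell_\nu^{d-b}\,\E_W\norm{w_\nu}^2\le CV^{2-p}\sum_{\ell\le2K}\omega_\ell^4\ell^d .
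\end{equation}

By \eqref{eq:two}, $B\preceq C\Lambda^{C'}T_0^2$, where $T_0$ has symbol $(1+|\xi|)^{-1/2}$. The quantity $\norm{B^{1/2}MB^{1/2}}_{\HS}=\norm{M^{1/2}BM^{1/2}}_{\HS}$ is monotone in $B$. Since $d\ge2$, \eqref{eq:hs} with $T=T_0$ yields
\[
\E_W\norm{B^{1/2}MB^{1/2}}_{\HS}^2\la K^{d-2}V^{2-p}.
\]
For $T=P_{2\ell}$, the right-hand side of \eqref{eq:hs} is at most $C\ell^dV^{2-p}$. Theorem~\ref{thm:variance} and the Cauchy--Schwarz inequality now give
\[
\sum_{\ell_\nu=\ell}\E_W\norm{h^0_\nu}^2\le C\,\E_W\norm{P_{2\ell}h^0}^2\la\frac{\eps^2}{\alpha^2}\,\ell^{d/2}K^{d/2-1}V^{2-p}.
\]
Divide by $\ell^b$ and maximize over $\ell$. As $b<d/2$, we obtain $V\la\eps^2\alpha^{-2}K^{d-1-b}V^{2-p}$, that is, $V^{p-1}\la\eps^2\alpha^{-2}K^{d-1-b}$. Finally, $\E_W\norm{h^0}^2\la K^bV$ by \eqref{eq:frame}.
\end{proof}

\section{Edges enter the picture}\label{sec:upper}

\subsection{The coefficients of a piecewise smooth image}

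\begin{lemma}\label{lem:tail}
For $k\ge1$ we have $\sum_{|\xi|>k}|\hat\fd(\xi)|^2\le C/k$. If $\fd$ has an edge, there is also a constant $C_0$ such that $\sum_{k<|\xi|\le C_0k}|\hat\fd(\xi)|^2\ge c/k$.
\end{lemma}

\begin{proof}
We have $\norm{\fd(\cdot+y)-\fd}^2\le C|y|$. Averaging over $|y|\le1/k$ and using Parseval's identity gives the first claim. If there is an edge, then $\norm{\fd(\cdot+y)-\fd}^2\ge c|y|$ for small $y$ normal to it. By the first claim, the frequencies $|\xi|\le k$ contribute at most $C|y|^2k$ to this norm, and the frequencies $|\xi|>C_0k$ contribute at most $C/(C_0k)$. Take $|y|$ a small multiple of $1/k$, and then $C_0$ large.
\end{proof}

\begin{lemma}\label{lem:sparse}
For every $\tau>0$ and every scale $\ell$,
\begin{equation}\label{eq:sparse}
\max_{\ell_\nu=\ell}\norm{\fd_\nu}_\infty\le C,\qquad\sum_{\ell_\nu=\ell}\int_\Omega|\fd_\nu|^\tau\le C_\tau\,\ell^{\eta-1}.
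\end{equation}
The same bounds hold if a Fourier multiplier $\omega$ is first applied to $\fd$, uniformly over all real even $\omega$ with $|\partial^j\omega|\le C_j\ell^{-|j|}$ on the supports of scale $\ell$.
\end{lemma}

\begin{proof}
We use only (F2)--(F4). The filters $\omega\hat\psi_\nu$ satisfy these too, which gives the last assertion. It suffices to treat $f=a\mathbf 1_U$, extended periodically, and large $\ell$. Let $\Gamma=\partial U$, with unit normal $\mathbf n$.

Put $|x|_\nu=\ell|x\cdot e_\nu|+\ell^\beta|x|$. By (F2) and (F3), $|\psi_\nu(x)|\le C_M\ell^{d-b}(1+|x|_\nu)^{-M}$ for all $M$. Hence $\norm{\psi_\nu}_1\le C$, which is the first bound. Call a quantity negligible if it is $O(\ell^{-M})$ for all $M$. Let
\[
r=\ell^{\eta-\beta},\qquad\lambda=\ell^{\eta+\beta-1},\qquad Q_x=\{y:|x-y|_\nu\le\ell^\eta\}\subset B(x,r).
\]
Then $r\le\lambda$ and $\ell\lambda r=\ell^{2\eta}$. The mass of $\psi_\nu(x-\cdot)$ outside $Q_x$ is negligible. Let $S_\nu$ be the set of $x$ such that $Q_x$ contains a point $y_0\in\Gamma$ with $\angle(\mathbf n(y_0),\pm e_\nu)<C_1\lambda$, where $C_1$ is a large constant. We claim that $f_\nu(x)$ is negligible for $x\notin S_\nu$.

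If $Q_x$ misses $\Gamma$, then $\mathbf 1_U$ is constant on $Q_x$. Up to a negligible error, $f_\nu(x)$ equals $0$ or $a_\nu(x)$, and the latter is negligible because $a$ is smooth.

Otherwise $Q_x$ contains a point $y_0\in\Gamma$ at which the angle is at least $C_1\lambda$. We may replace $f$ by $\chi f$, where $\chi$ is a cutoff at scale $r$ that equals $1$ on $B(y_0,2r)$ and is supported in $B(y_0,3r)$. Choose a smooth vector field $Y$ tangent to $\Gamma$, with uniformly bounded derivatives, such that $Y(y_0)$ is the normalized tangential part of $e_\nu$. If $C_1$ is large, then $|\xi\cdot Y(y)|\ge\ell\lambda$ for $\xi\in\operatorname{supp}\hat\psi_\nu$ and $y\in\operatorname{supp}\chi$. Integrate by parts along $Y/(\xi\cdot Y)$ in $\int_U\chi a\,e^{-2\pi i\xi\cdot y}dy$. There are no boundary terms, and each step gains a factor $C(\ell\lambda r)^{-1}=C\ell^{-2\eta}$. So $\widehat{\chi f}$ is negligible on $\operatorname{supp}\hat\psi_\nu$, and the claim follows.

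If $x\in S_\nu$, then $|(x-y_0)\cdot\mathbf n(y_0)|\le\ell^{\eta-1}+C\lambda r$. Near $y_0$, the surface $\Gamma$ deviates from its tangent plane by $O(r^2)$. Hence $\operatorname{dist}(x,\Gamma)\le C\ell^{2\eta-1}$. The normal varies by $O(r)$ on $\Gamma\cap B(x,r)$, so by (F4) the point $x$ lies in at most $C\ell^{(d-1)\eta}$ sets $S_\nu$ of scale $\ell$. Therefore $\sum_{\ell_\nu=\ell}|S_\nu\cap\Omega|\le C\ell^{(d+1)\eta-1}$. Since $\eta$ is arbitrary, this proves \eqref{eq:sparse}.
\end{proof}

\subsection{Convergence rates}
Let $f^K=\phi_K*\fd\in X_K$, with $K\le N/\Lambda^2$. Since $|1-\hat\phi(\xi/K)|\le C\min(1,|\xi|^2/K^2)$, lemma~\ref{lem:tail} and \eqref{eq:up} give, on $\G$,
\begin{equation}\label{eq:approx}
\norm{f^K-\fd}^2\le C/K,\qquad\norm{A_N(f^K-\fd)}_N\la1/K .
\end{equation}
By the Cauchy--Schwarz inequality, \eqref{eq:frame} and lemma~\ref{lem:sparse}, for $\tau>0$ and $e\in X_K$,
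\begin{equation}\label{eq:source}
\sum_\nu\int|f^K_\nu|^\tau|e_\nu|\le C\Big(\sum_{\ell_\nu\le2K}\ell_\nu\int|f^K_\nu|^{2\tau}\Big)^{1/2}\norm e_{H^{-1/2}}\la\norm e_{H^{-1/2}} .
\end{equation}
This estimate takes the place of a source condition. Although the estimator is nonlinear, it allows us to add the image to the pure-noise solution at a cost that does not depend on the noise.

\begin{proposition}\label{prop:bias}
In the setting of proposition~\ref{prop:noise}, on $\G$ and for every realization of the noise,
\[
\norm{\fa-\fd-h^0}^2\la K^{-1}+K\alpha^2 .
\]
\end{proposition}

\begin{proof}
Let $e=\fa-h^0-f^K$. Subtract the optimality condition of $h^0$ from \eqref{eq:opt} and take $v=e$. The noise cancels:
\[
\ip{A_N(e+f^K-\fd)}{A_Ne}_N+\alpha\sum_\nu\ip{(h^0_\nu+f^K_\nu+e_\nu)^{[p-1]}-(h^0_\nu)^{[p-1]}}{e_\nu}=0 .
\]
By monotonicity and \eqref{eq:holder}, each integrand in the sum is at least
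\[
\big((h^0_\nu+f^K_\nu)^{[p-1]}-(h^0_\nu)^{[p-1]}\big)e_\nu\ge-2|f^K_\nu|^{p-1}|e_\nu| .
\]
Thus \eqref{eq:approx} and \eqref{eq:source} give $\norm{A_Ne}_N^2\la K^{-1}\norm{A_Ne}_N+\alpha\norm e_{H^{-1/2}}$. By \eqref{eq:two}, $\norm e_{H^{-1/2}}\la K^{-1}+\alpha$. Conclude with $\norm e^2\le CK\norm e_{H^{-1/2}}^2$ and \eqref{eq:approx}.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $\fd$ and the frame be as in section~\ref{sec:setting}. Let $1\le p\le2$, $\varrho=0$ and $0<\sigma<\gamma$, and choose
\[
K=N^{-\sigma}\min(k_*,N),\qquad\alpha=1/K .
\]
Then, for all large $N$ and all $\delta\in[0,1]$,
\[
\E\norm{\fa-\fd}^2\le N^{2\sigma}\Big(\Big(\frac{\delta^2}N\Big)^\gamma+\frac1N\Big).
\]
If $p=1$ and $\fd\ge0$, the same bound holds when \eqref{eq:est} is restricted to $f\ge0$.
\end{theorem}

\begin{proof}
It suffices to show that $\E\norm h^2\la1/K$. Comparison with $f=0$ gives $\alpha R(\fa)\le C(1+\eps^2\chi^2)$, where $\chi^2$ is chi-square with at most $\dim X_K$ degrees of freedom. Each Fourier coefficient of $\fa$ is at most $CR(\fa)^{1/p}$ in modulus. So $\E\norm h^4\le N^C$, and we may discard events whose probability decays faster than every power of $N$. In particular we work on $\G$.

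\emph{The case $p>1$.} Since $K\le k_*$, we have $\eps^2\le K^{-d-s}$. Hence
\[
\eps^2K^{d-1-b}/\alpha^2\le K^{1-b-s}=K^{-(p-1)(1+b)}.
\]
Proposition~\ref{prop:noise} gives $\E_W\norm{h^0}^2\la1/K$, and proposition~\ref{prop:bias} finishes this case.

\emph{The case $p=1$.} Let $Z_K\in X_K$ represent $Z$ on $X_K$. By \eqref{eq:two}, for $\ell_\nu\le2K$ the Gaussian variable $(\tilde\psi_\nu*Z_K)(x)$ has variance
\[
\la\eps^2\ell_\nu^{d-1-b}\le C\alpha^2N^{-2\sigma}.
\]
By Bernstein's inequality, the supremum of a function in $X_K$ is at most twice its maximum on a grid of $CK^d$ points. A union bound shows that $\max_\nu\norm{\tilde\psi_\nu*Z_K}_\infty\le\alpha$, outside an event that we may discard.

Let $e=\fa-f^K$. By \eqref{eq:frame}, $Z(e)\le\alpha\sum_\nu\norm{e_\nu}_1$. Compare $\fa$ with $f^K$, which is non-negative if $\fd$ is. Using $|y|+|x|-|x+y|\le2\min(|x|,|y|)$, we get
\[
\tfrac12\norm{A_Nh}_N^2\le\tfrac12\norm{A_N(f^K-\fd)}_N^2+2\alpha\sum_\nu\int\min(|f^K_\nu|,|e_\nu|).
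\]
Distinguishing $|x|\ge N^{-2}$ from $|x|<N^{-2}$ gives $\min(|x|,|y|)\le\Lambda^2|x|^\eta(|y|+N^{-2})$. Now \eqref{eq:sparse}, \eqref{eq:approx} and \eqref{eq:source} yield $\norm{A_Ne}_N^2\la K^{-2}+K^{-1}\norm e_{H^{-1/2}}$. As in proposition~\ref{prop:bias}, it follows that $\norm h^2\la1/K$.
\end{proof}

\section{Ruling out faster rates}\label{sec:lower}

In this section $\fd$ has an edge, $|\varrho|<1$, and $\kappa\ge1$ is fixed. We fix $0<\sigma\le\gamma/4$. A \emph{solution} is a minimizer of \eqref{eq:est} for some $\alpha>0$ and some $1\le K\le N^\kappa$. The events below do not depend on $\alpha$ or $K$, and their probabilities tend to one uniformly in $\delta$.

We test \eqref{eq:opt} twice. The first test shows that an accurate solution needs a small $\alpha$. The second shows that a small $\alpha$ lets the noise through.

\subsection{An edge forces a small parameter}
Blurring an edge lowers the penalty, because $R$ is convex and translation invariant. We need a quantitative version of this fact that survives a small $L^2$ perturbation.

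\begin{lemma}\label{lem:test}
Let $N^{\gamma/2}\le k\le N^2$ and $L=\Lambda^{6/(1-|\varrho|)}$. There is a deterministic $v\in X_{kL}$ such that
\begin{equation}\label{eq:v}
\norm{A_\mu v}\la k^{-1},\qquad\norm{A_\mu^*A_\mu v}\la k^{-3/2},
\end{equation}
and such that every solution with $\norm h^2\le k^{-1}N^{-\sigma}$ satisfies
\begin{equation}\label{eq:descent}
\sum_\nu\ell_\nu^\varrho\ip{\zeta_\nu}{v_\nu}\ge c\,k^{\varrho-1}.
\end{equation}
\end{lemma}

\begin{proof}
Let $u=\fd-\phi_k*\fd$. Take a smooth radial $\omega$ that equals $1$ on $|\xi|\le1/2$ and is supported in $|\xi|\le1$. Obtain $v$ from $u$ by applying the multiplier $\omega(\xi/(kL))-\omega(L\xi/k)$. The spectrum of $v$ lies in $k/(2L)\le|\xi|\le kL$, so $\norm v^2\la1/k$ by lemma~\ref{lem:tail}. The first bound in \eqref{eq:v} follows from (A2).

The function $v$ is the convolution of $\fd$ with a kernel bounded by $C_M(kL)^d(1+k|x|/L)^{-M}$ for all $M$. If $\chi\in C_c^\infty((0,1)^d)$ equals $1$ near the support of $\fd$, then $\norm{(1-\chi)v}$ decays faster than every power of $N$. The second bound therefore follows from (A1) and (A3).

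We prove \eqref{eq:descent} in three steps. First, convolution with $\phi_k$ does not increase $\norm{\fd_\nu}_p$, and it annihilates $\fd_\nu$ when $\ell_\nu\ge2k$. The coefficients are bounded, so lemma~\ref{lem:tail} gives
\[
R(\fd)-R(\fd-u)\ge\frac1p\sum_{\ell_\nu\ge2k}\ell_\nu^\varrho\norm{\fd_\nu}_p^p\ge c\sum_{\ell_\nu\ge2k}\ell_\nu^\varrho\norm{\fd_\nu}^2\ge c\,k^{\varrho-1}.
\]
Here $R(\fd)$ is finite by \eqref{eq:sparse}, since $\varrho<1$.

Second, $u_\nu=v_\nu$ unless $\ell_\nu\le2k/L$ or $\ell_\nu\ge kL/4$. At a scale $\ell\le k$, the multiplier $1-\hat\phi(\xi/k)$ is $(\ell/k)^2$ times a multiplier admissible in lemma~\ref{lem:sparse}. The function $|\cdot|^p$ is Lipschitz on bounded sets. Taking $\eta\le(1-|\varrho|)/2$, we find
\begin{align*}
|R(\fd-u)-R(\fd-v)|&\le C\sum_{\ell\le2k/L}\ell^{\varrho-1+\eta}\frac{\ell^2}{k^2}+C\sum_{\ell\ge kL/4}\ell^{\varrho-1+\eta}\\
&\le Ck^{\varrho-1+\eta}L^{-(1-|\varrho|)/2}\le C\Lambda^{-1}k^{\varrho-1}.
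\end{align*}
Hence $R(\fd)-R(\fd-v)\ge c\,k^{\varrho-1}$.

Third, we pass from $\fd$ to $\fa=\fd+h$. For real $a,x,y$,
\[
\big||a+x|^p-|a+x-y|^p-|a|^p+|a-y|^p\big|\le4\min\big(|y||x|^{p-1},|x||y|^{p-1}\big)\le4|xy|^{p/2}.
\]
This follows from \eqref{eq:holder} if $p>1$, and from the triangle inequality if $p=1$. By convexity,
\[
\sum_\nu\ell_\nu^\varrho\ip{\zeta_\nu}{v_\nu}\ge R(\fa)-R(\fa-v)\ge R(\fd)-R(\fd-v)-4\sum_\nu\ell_\nu^\varrho\int|h_\nu v_\nu|^{p/2}.
\]
Only scales between $k/(4L)$ and $2kL$ occur in the last sum. By H\"older's inequality and lemma~\ref{lem:sparse}, that sum is
\[
\la k^\varrho\norm h^{p/2}\Big(\sum_\nu\int|v_\nu|^{2p/(4-p)}\Big)^{1-p/4}\la k^{\varrho-1}N^{-\sigma p/4}.
\]
This is $o(k^{\varrho-1})$, which proves \eqref{eq:descent}.
\end{proof}

\begin{proposition}\label{prop:alpha}
Let $N^{\gamma/2}\le k\le\min(N^{1+\sigma},1/\eps)$. With probability tending to one, every solution with $\norm h^2\le k^{-1}N^{-\sigma}$ has $K\ge k$ and $\alpha k^\varrho\la1/k$.
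\end{proposition}

\begin{proof}
Lemma~\ref{lem:tail} gives $\norm h^2\ge\norm{\fd-P_K\fd}^2\ge c/K$. So $K\ge ckN^\sigma\ge kL$, and the function $v$ of lemma~\ref{lem:test} is admissible in \eqref{eq:opt}. By independence of the directions, (A1) and \eqref{eq:v},
\begin{gather*}
\E\norm{A_N^*A_Nv}^2\le\norm{A_\mu^*A_\mu v}^2+\frac CN\norm{A_\mu v}^2\la k^{-3}N^\sigma,\\
\E Z(v)^2=\eps^2\norm{A_\mu v}^2\la k^{-4}.
\end{gather*}
By Markov's inequality, the same bounds hold without expectations, with probability at least $1-2/\Lambda$. Then \eqref{eq:descent} and \eqref{eq:opt} give
\[
c\,\alpha k^{\varrho-1}\le|Z(v)|+\norm h\,\norm{A_N^*A_Nv}\la k^{-2}.\qedhere
\]
\end{proof}

\subsection{A small parameter lets the noise through}
Write $\norm\zeta_{(k)}^2=\sum_{k/8\le\ell_\nu\le2k}\norm{\zeta_\nu}^2$.

\begin{proposition}\label{prop:leak}
Let $N^{\gamma/2}\le k\le N/\Lambda^2$. With probability tending to one, every solution with $K\ge k$ satisfies
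\begin{equation}\label{eq:leak}
\eps k^{d/2}\la k^{-1/2}\norm h+\alpha k^{\varrho+1/2}\norm\zeta_{(k)} .
\end{equation}
\end{proposition}

\begin{proof}
Work on $\G$, and let
\[
E=\{v\in X_k:\ \ip vw=\ip{A_Nv}{A_Nw}_N=0\text{ for all }w\in X_{k/4}\}.
\]
This space depends only on the directions, and $\dim E\ge\dim X_k-2\dim X_{k/4}\ge ck^d$. By \eqref{eq:two}, $A_N$ is injective on $E$. The maximum of $Z(v)$ over $v\in E$ with $\norm{A_Nv}_N=1$ is therefore $\eps$ times a chi variable with $\dim E$ degrees of freedom. With probability tending to one, some such $v$ has $Z(v)\ge c\eps k^{d/2}$. By \eqref{eq:two}, $\norm v^2\le Ck$.

Insert this $v$ in \eqref{eq:opt}. The function $h'=h-P_{k/4}h$ lies in $F$, so \eqref{eq:up} gives
\[
\ip{A_Nh}{A_Nv}_N=\ip{A_Nh'}{A_Nv}_N\le\norm{A_Nh'}_N\la k^{-1/2}\norm h .
\]
The spectrum of $v$ lies in $k/4<|\xi|\le k$. Hence the penalty term in \eqref{eq:opt} is at most $C\alpha k^\varrho\norm\zeta_{(k)}\norm v$.
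\end{proof}

\begin{theorem}\label{thm:lower}
Let $\fd$ and the frame be as in section~\ref{sec:setting}, and let $\fd$ have an edge. Let $1\le p\le2$, $|\varrho|<1$, $\kappa\ge1$ and $\sigma>0$. Suppose that $\delta\le1$ and $(\delta^2/N)^\gamma\ge1/N$. Then, with probability tending to one as $N\to\infty$, every minimizer of \eqref{eq:est}, for every $\alpha>0$ and every $1\le K\le N^\kappa$, satisfies
\[
\norm{\fa-\fd}^2\ge N^{-2\sigma}\Big(\frac{\delta^2}N\Big)^\gamma .
\]
\end{theorem}

\begin{proof}
We may assume $\sigma\le\gamma/4$. We have $N^\gamma\le k_*\le N$. Since $d+s\ge5/2$, also $\eps k_*\le k_*^{-1/4}\le N^{-\sigma}$. Thus proposition~\ref{prop:alpha} applies with $k=k_*N^\sigma$, and proposition~\ref{prop:leak} applies with $k=k_*/\Lambda^2$. We work on the intersection of the two events.

Suppose that a solution has $\norm h^2<k_*^{-1}N^{-2\sigma}$. Proposition~\ref{prop:alpha} gives $K\ge k_*$ and
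\[
\alpha k_*^\varrho\la k_*^{-1}N^{-\sigma(1+\varrho)} .
\]
Let $k=k_*/\Lambda^2$. The norm $\norm\zeta_{(k)}$ involves at most $Ck^b$ filters. By H\"older's inequality and lemma~\ref{lem:tail},
\[
\norm\zeta_{(k)}^2\le Ck^{b(2-p)}\Big(\sum_{k/8\le\ell_\nu\le2k}\norm{(\fa)_\nu}^2\Big)^{p-1}\le Ck^{b(2-p)}\big(k^{-1}+\norm h^2\big)^{p-1}\la k_*^{1-s}.
\]
This includes $p=1$, where $|\zeta_\nu|\le1$. Since $\eps k_*^{d/2}=k_*^{-s/2}$, inequality \eqref{eq:leak} becomes
\[
k_*^{-s/2}\la k_*^{-1}N^{-\sigma}+k_*^{-s/2}N^{-\sigma(1+\varrho)} .
\]
As $s\le2$ and $\varrho>-1$, this is false for small $\eta$ and large $N$.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together give our main result.

\begin{corollary}\label{cor:main}
Let $\fd$ and the frame be as in section~\ref{sec:setting}, and let $\fd$ have an edge. Let $1\le p\le2$, $\varrho=0$ and $\kappa\ge1$. Let $\delta=N^{-\vartheta}$ with $\vartheta\ge0$ and $(1+2\vartheta)\gamma\le1$. Then
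\[
\inf_{\alpha>0,\ 1\le K\le N^\kappa}\E\norm{\fa-\fd}^2=N^{-(1+2\vartheta)\gamma+o(1)},\qquad\gamma=\frac1{d+p-b(2-p)} .
\]
No weight exponent $\varrho\in(-1,1)$, and no data-dependent choice of $\alpha$ and $K\le N^\kappa$, gives a better exponent.
\end{corollary}

\subsection{What the Bregman distance misses}
For $p>1$ and $\varrho=0$, put $\zeta^\dagger_\nu=(\fd_\nu)^{[p-1]}$. The symmetric Bregman distance is
\[
D_R(\fa,\fd)=\sum_\nu\ip{\zeta_\nu-\zeta^\dagger_\nu}{h_\nu}.
\]

\begin{theorem}\label{thm:bregman}
Assume the hypotheses of theorem~\ref{thm:lower}, with $1<p<2$ and $\varrho=0$. There is a constant $C_2$ such that, for all small $\sigma>0$ and with probability tending to one, every solution with $\norm h^2\le N^\sigma(\delta^2/N)^\gamma$ satisfies
\[
D_R(\fa,\fd)\ge N^{-C_2\sigma}\Big(\frac{\delta^2}N\Big)^{\gamma s/2},\qquad\text{where }\frac s2=1-\frac{(1+b)(2-p)}2<1 .
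\]
\end{theorem}

\begin{proof}
In this proof, constants in exponents do not depend on $\sigma$. Apply propositions~\ref{prop:alpha} and~\ref{prop:leak} with $k=k_*N^{-2\sigma}$. They give $\alpha\la1/k$ and
\[
k_*^{-s/2}N^{-d\sigma}\la k^{-1}+k^{-1/2}\norm\zeta_{(k)} .
\]
Since $s<2$ and $k_*\ge N^\gamma$, the term $k^{-1}$ can be absorbed when $\sigma$ is small. So $\norm\zeta_{(k)}^2\ge N^{-C\sigma}k_*^{1-s}$. By \eqref{eq:sparse}, $\norm{\zeta^\dagger}_{(k)}^2\la1/k$, which is polynomially smaller. The same lower bound therefore holds for $\norm{\zeta-\zeta^\dagger}_{(k)}^2$.

Let $q=p/(p-1)>2$. By \eqref{eq:holder}, $(\zeta_\nu-\zeta^\dagger_\nu)h_\nu\ge2^{1-q}|\zeta_\nu-\zeta^\dagger_\nu|^q$. H\"older's inequality over the at most $Ck^b$ relevant filters gives
\[
D_R(\fa,\fd)\ge c\,k^{-b(q/2-1)}\norm{\zeta-\zeta^\dagger}_{(k)}^q\ge N^{-C_2\sigma}k_*^{(1-s)q/2-b(q/2-1)} .
\]
The last exponent equals $-s/2$.
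\end{proof}

Consequently, an argument that bounds the squared error by a constant times the Bregman distance cannot prove theorem~\ref{thm:upper} for $1<p<2$, whatever source condition it uses.

\section{Discussion and outlook}\label{sec:end}

In our model, the ordering of methods observed in \cite[figure 6]{BR} is a difference of exponents. Lowering $p$ always improves the exponent, and so does replacing wavelets by shearlets when $p<2$. In the plane and for fixed noise, reaching a squared error $\mathcal E$ takes $\mathcal E^{-4+o(1)}$ angles with $p=2$. It takes $\mathcal E^{-3+o(1)}$ angles with wavelets and $p=1$, and $\mathcal E^{-5/2+o(1)}$ with shearlets and $p=1$. Shearlets with $p=4/3$ already match wavelets with $p=1$. In three dimensions the exponents are $1/(2p+1)$ for shearlets and $1/(p+3)$ for wavelets. The proofs apply to any randomly sampled operator that satisfies (A1)--(A3).

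Three questions remain open here. The first is the regime $k_*>N$, where we prove only the upper bound $N^{-1+o(1)}$. For $d=2$ and $\delta=1/N$, corollary~\ref{cor:main} covers wavelets for all $p\in[1,2]$ and shearlets for $p\ge4/3$, but not shearlets with $p<4/3$.

The second is the non-negativity constraint for $1<p<2$. It destroys the symmetry that makes the pure-noise solution centered. For $\fd\ge0$, taking the positive part after minimizing preserves theorem~\ref{thm:upper}. We do not determine the exponent when the constraint is imposed during the minimization, and our lower bounds do not cover that estimator.

The third concerns the filters. The experiments of \cite{BR} use compactly supported shearlets and Haar wavelets, whereas ours are band-limited and undecimated. Theorem~\ref{thm:variance} holds for arbitrary frames, but the lower bound uses translation invariance in lemma~\ref{lem:test}.

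\begin{thebibliography}{99}

\bibitem{AFG} G. S. Alberti, A. Felisi, and I. G\"uleken, \emph{On the sample complexity of Fourier compressed sensing: wavelets versus shearlets}, arXiv:2607.20020 (2026).

\bibitem{AFST} G. S. Alberti, A. Felisi, M. Santacesaria, and S. I. Trapasso, \emph{Compressed sensing for inverse problems and the sample complexity of the sparse Radon transform}, arXiv:2302.03577 (2023).

\bibitem{BZ} P. C. Bellec and C.-H. Zhang, \emph{Second-order Stein: SURE for SURE and other applications in high-dimensional inference}, Ann. Statist. \textbf{49} (2021).

\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration inequalities}, Oxford University Press, 2013.

\bibitem{BBHR} T. A. Bubba, M. Burger, T. Helin, and L. Ratti, \emph{Convex regularization in statistical inverse learning problems}, arXiv:2102.09526 (2021).

\bibitem{BR} T. A. Bubba and L. Ratti, \emph{Shearlet-based regularization in statistical inverse learning with an application to X-ray tomography}, arXiv:2112.12443 (2021).

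\bibitem{BHK} M. Burger, T. Helin, and H. Kekkonen, \emph{Large noise in variational regularization}, Trans. Math. Appl. \textbf{2} (2018).

\bibitem{CD} E. J. Cand\`es and D. L. Donoho, \emph{Recovering edges in ill-posed inverse problems: optimality of curvelet frames}, Ann. Statist. \textbf{30} (2002), 784--842.

\bibitem{Ch} M.-D. Choi, \emph{A Schwarz inequality for positive linear maps on $C^*$-algebras}, Illinois J. Math. \textbf{18} (1974).

\bibitem{CDL} A. Cohen, M. A. Davenport, and D. Leviatan, \emph{On the stability and accuracy of least squares approximations}, Found. Comput. Math. \textbf{13} (2013).

\bibitem{CEGL} F. Colonna, G. Easley, K. Guo, and D. Labate, \emph{Radon transform inversion using the shearlet representation}, Appl. Comput. Harmon. Anal. \textbf{29} (2010).

\bibitem{Do} D. L. Donoho, \emph{Nonlinear solution of linear inverse problems by wavelet--vaguelette decomposition}, Appl. Comput. Harmon. Anal. \textbf{2} (1995).

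\bibitem{GKKS} P. Grohs, S. Keiper, G. Kutyniok, and M. Sch\"afer, \emph{Cartoon approximation with $\alpha$-curvelets}, arXiv:1404.1043 (2014).

\bibitem{HM} T. Hohage and P. Miller, \emph{Optimal convergence rates for sparsity promoting wavelet-regularization in Besov spaces}, Inverse Problems \textbf{35} (2019).

\bibitem{KLR} G. Kutyniok, W.-Q Lim, and R. Reisenhofer, \emph{ShearLab 3D: faithful digital shearlet transforms based on compactly supported shearlets}, ACM Trans. Math. Software \textbf{42} (2016).

\bibitem{Na} F. Natterer, \emph{The mathematics of computerized tomography}, SIAM, 2001.

\bibitem{RBHR} A. Rastogi, T. A. Bubba, T. Helin, and L. Ratti, \emph{Statistical inverse learning and $\ell^1$-regularization}, arXiv:2607.07468 (2026).

\bibitem{St} R. S. Strichartz, \emph{Multipliers on fractional Sobolev spaces}, J. Math. Mech. \textbf{16} (1967).

\bibitem{Tr} J. A. Tropp, \emph{User-friendly tail bounds for sums of random matrices}, Found. Comput. Math. \textbf{12} (2012).

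\bibitem{WWM} S. Wang, H. Weng, and A. Maleki, \emph{Which bridge estimator is the best for variable selection?}, Ann. Statist. \textbf{48} (2020).

\bibitem{WSH} F. Weidling, B. Sprung, and T. Hohage, \emph{Optimal convergence rates for Tikhonov regularization in Besov spaces}, SIAM J. Numer. Anal. \textbf{58} (2020).

\end{thebibliography}

\end{document}
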